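# Limits of Robust Utility Design in Covering Problems with Failure-Prone Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**
When agents may fail, a system operator wants them to overlap on valuable resources, and when they are reliable this overlap is wasted. We ask how well one utility design can serve both settings in covering problems where agents fail independently with a common probability $p$. For deterministic local designs, including player-specific and non-separable ones, we determine the trade-off up to a factor that tends to one as $p\to1$. In this limit, the best price of anarchy that holds in both settings is asymptotic to $2.14\ldots(1-p)^{1/3}$. We then give a two-stage design that avoids this decay. For any $\rho\in(0,1)$, its equilibria guarantee $1-e^{\rho-1}$ without failures and $\rho/(2-p)$ with them. Improving on this curve is NP-hard as $p\to1$. Finally, with $n$ agents and $p$ unknown, the best guarantee is asymptotic to $(4/n)^{1/3}$ for deterministic local designs and is $\Theta(\log\log n/\log n)$ for multi-stage designs.

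**Keywords** Price of anarchy · Utility design · Covering games · Agent failures · Lower bounds

## 1 Introduction

Utility design controls a multi-agent system by giving each agent an objective of its own, chosen so that every equilibrium has high welfare. In covering problems with reliable agents, a simple rule of Gairing [7] secures a $1-1/e$ fraction of the optimal welfare, and doing better is NP-hard [5]. For other welfare functions, the best rule of the same form is the solution of a linear program [2].

Ferguson and Marden [6] extended this method to defective agents and found that robustness costs nominal performance. For stubborn agents in covering problems, they derived the trade-off exactly. For agents that fail with probability $p$, they estimated it from below by sampling utility rules at random. They also noted that it is unknown whether player-specific utilities can improve worst-case guarantees. In this work, we ask how far the trade-off for failure-prone agents can be improved, first by any local design and then by any efficient method.

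Previous work treats the two settings one at a time or studies other trade-offs. For a single known concave welfare function, such as the one induced by a known $p$, tight centralized approximation ratios are given in [1]. The authors of [12] balance asymptotic against transient performance in covering games. Losses of communication are studied in [10, 17], and [11] uses noisy learning to balance them against nominal performance. Logarithmic guarantees for many concave objectives at once go back to the centralized results of [9]. The closest precedent for our constructions is [13], where the tax on each resource of a congestion game is tuned to its load in a precomputed solution, in order to approximate a single objective. We know of no earlier analytical bound on the trade-off for failure-prone agents.

In Sect. 3, we bound the trade-off for every deterministic local design and match the bound, as $p\to1$, with an explicit anonymous rule. Player-specific utilities therefore bring no first-order gain in this problem. In Sect. 4.1, we let the agents play twice, with the second utilities depending on the first outcome. The best joint guarantee of a local design tends to zero as $p\to1$, while that of the two-stage design tends to $0.4328\ldots$. Sect. 4.2 shows that the whole limiting curve of this design is a hardness threshold. Sect. 4.3 gives tight rates when $p$ is unknown.

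## 2 Preliminaries

A covering problem has agents $N=\{1,\dots,n\}$, a finite set of resources $\mathcal R$ with values $v_r\ge0$, and non-empty action sets $\mathcal A_i\subseteq2^{\mathcal R}$. In an allocation $a=(a_1,\dots,a_n)$, the number of agents using $r$ is $|a|_r$. Each agent fails independently with probability $p\in[0,1)$, and we write $q=1-p$. There are no stubborn agents. The expected value covered by the surviving agents is $qW_p(a)$, where

$$W_p(a)=\sum_{r}v_r\,w_p(|a|_r),\qquad w_p(k)=\frac{1-p^k}{q}.$$

The nominal setting is $p=0$, with $0^0=1$. Let $\mathrm{OPT}_p=\max_aW_p(a)$, which we assume is positive.

A *concave basis* is a non-decreasing concave function $w$ on the non-negative integers with $w(0)=0$ and $w(1)=1$. We extend it to real arguments by linear interpolation and write $W_w(a)=\sum_rv_rw(|a|_r)$. Each $w_p$ is a concave basis.

A design $D$ assigns utilities $U_i$ to the agents of each problem. Throughout, designs are deterministic and equilibria are pure Nash equilibria. The price of anarchy $\mathrm{PoA}^n_p(D)$ is the infimum of $W_p(a)/\mathrm{OPT}_p$ over all $n$-agent problems and all of their equilibria. We set $\mathrm{PoA}_p(D)=\inf_n\mathrm{PoA}_p^n(D)$.

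The designs studied in [6] are *utility rules*, for which

$$U_i(a)=\sum_{r\in a_i}v_rf(|a|_r).$$

We call a design *local* if $U_i(a)$ is an arbitrary function of $n$, $i$, $\mathcal A_i$, and the values and current sets of users of the resources that appear in $\mathcal A_i$. A local design may treat agents differently, react to the identities of other users, and be non-additive or non-linear in the values.

We use the standard smoothness argument [2, 15]. Suppose each resource has a non-negative, non-increasing rule $f_r$. Let $a$ be an equilibrium and $a'$ any allocation. Adding the conditions that no agent $i$ gains by moving to $a_i'$ gives

$$\sum_rv_r\big[\,|a'|_r\,f_r(|a|_r+1)-|a|_r\,f_r(|a|_r)\big]\le0. \tag{1}$$

Hence such a rule $f$ guarantees a fraction $\beta$ of the optimum of $W_w$ if, for some $\lambda\ge0$,

$$w(k)+\lambda\big[\ell f(k+1)-kf(k)\big]\ge\beta\,w(\ell)\qquad\forall\,k,\ell\in\{0,\dots,n\}. \tag{2}$$

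For $\sigma\in(0,1]$ and $k\ge1$, define the decreasing function $g_\sigma(k)=\int_0^1u^{k-1}e^{\sigma(1-u)}\,du$. Integration gives

$$kg_\sigma(k)=1+\sigma g_\sigma(k+1),\qquad \sigma g_\sigma(1)=e^\sigma-1. \tag{3}$$

Gairing's optimal nominal rule is $g_1/(e-1)$.

## 3 Limits of Local Design

The trade-off is governed by the function

$$B_p(c)=\inf_{1\le k\le\ell}\ \frac{w_p(k)+c\,(\ell-k)/k}{w_p(\ell)},$$

where $k$ and $\ell$ are integers. Taking $k=\ell$ shows that $B_p(c)\le1$.

**Theorem 1** *Let $c\ge0$, $\alpha=1/(1+c)$ and $B=B_p(c)$.*

(i) *Every local design with $\mathrm{PoA}_0(D)\ge\alpha$ has $\mathrm{PoA}_p(D)\le B$.*

(ii) *If $\alpha\le1-1/e$ and $p\ge1/2$, then the utility rule*

$$f(k)=\min\{p^{k-1},\ c\,g_1(k)\} \tag{4}$$

*satisfies*

$$\mathrm{PoA}_0(f)\ge p\,\alpha,\qquad \mathrm{PoA}_p(f)\ge p\Big(1-\frac{2B}{c}\Big)B\ge(1-15\sqrt q)\,B.$$

The rule (4) is the smaller of the marginal contribution to $w_p$ and a multiple of Gairing's rule. It matches the bound in (i) as $p\to1$, uniformly over $\alpha\le1-1/e$. Evaluating $B_p$ in this limit gives a cube-root law.

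**Corollary 1** *Let $K=\min_{x>0}4x/(1-e^{-x})^2=9.82\ldots$. As $p\to1$, uniformly over local designs,*

$$\mathrm{PoA}_0(D)\cdot\mathrm{PoA}_p(D)^2\le(K+o(1))\,q.$$

*Further,*

$$\sup_{D\text{ local}}\min\{\mathrm{PoA}_0(D),\mathrm{PoA}_p(D)\}=(1+o(1))\,(Kq)^{1/3}.$$

Both results are proved in Appendix A. A local design that keeps any fixed guarantee under failures thus has a nominal guarantee of only $O(1-p)$. The bound is also informative at $p=0.99$, the largest value in the trade-off plots of [6]. Taking $k=15$ and $\ell=120$ in (i) shows that no local design guarantees $0.37$ in both settings.

## 4 Efficacy of Multi-Stage Design

The obstacle in Theorem 1 is that an agent on a crowded resource cannot tell whether the crowd is most of the agents who could use it, or only a few of them. One earlier round of play supplies this information.

### 4.1 A Two-Stage Design

Fix $\rho\in(0,1)$ and let $\sigma=1-\rho$. The first stage produces a baseline allocation $b$, and each resource records its load $y_r=|b|_r$. Call $r$ *reserved* if $\rho y_r\ge\sigma$ and *open* otherwise. Given an allocation $a$, let $s_r$ be the number of agents that use $r$ in both $a$ and $b$.

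For a binomial random variable $X$ with parameters $y$ and $\rho$, define

$$\psi_y(s)=\frac{\mathbb P[X\ge s]}{\sigma s\,\mathbb P[X=s]},\qquad s=1,\dots,y.$$

In the second stage the action sets are unchanged, and the utilities are

$$U_i(a)=\sum_{\substack{r\in a_i\\ r\text{ open}}}v_r\,g_\sigma(|a|_r)+\sum_{\substack{r\in a_i\cap b_i\\ r\text{ reserved}}}v_r\,\psi_{y_r}(s_r). \tag{5}$$

To evaluate (5), an agent needs its own baseline action, and the value and three counts of each resource that it can use.

**Theorem 2** *For every covering problem, every allocation $b$ and every $\rho\in(0,1)$, the utilities (5) define an exact potential game. Each of its equilibria $a$ satisfies*

$$W_0(a)\ge(1-e^{\rho-1})\,\mathrm{OPT}_0 \tag{6}$$

*and, for all concave bases $w$ simultaneously,*

$$W_w(a)\ge\rho\,W_w(b). \tag{7}$$

*In particular, if $b$ is any equilibrium of the rule $f(k)=p^{k-1}$, then $W_p(a)\ge\frac{\rho}{2-p}\,\mathrm{OPT}_p$.*

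Appendix B contains the proof. At $p=0.99$, the choice $\rho=0.435$ guarantees more than $0.43$ in both settings, against the ceiling of $0.37$ for local designs. As $p\to1$, the best joint guarantee in Theorem 2 tends to the solution $0.4328\ldots$ of $\rho=1-e^{\rho-1}$. Its advantage over local designs is therefore unbounded.

An operator could instead draw lots between a nominal rule and a robust rule. Averaging their guarantees gives only the chord $\big((1-\rho)(1-1/e),\rho\big)$ in the limit, and only in expectation. Theorem 2 gives a strictly higher limiting curve, and both guarantees hold at every equilibrium.

### 4.2 Optimality of the Frontier

Call a design *verifiable* if every problem has an equilibrium and equilibria can be recognized in polynomial time. The test may use a certificate of polynomial length, such as the outcomes of earlier stages. No locality is required.

**Theorem 3** *Let $\alpha,\rho\in(0,1]$ satisfy $\alpha>1-e^{\rho-1}$. There is a $p_0<1$ such that the following holds for every fixed $p\in[p_0,1)$. Call an allocation good if $W_0(a)\ge\alpha\,\mathrm{OPT}_0$ and $W_p(a)\ge\rho\,\mathrm{OPT}_p$.*

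(i) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a good allocation in every covering problem.*

(ii) *Unless $\mathrm{NP}=\mathrm{coNP}$, no verifiable design has only good equilibria.*

The proof is in Appendix C. The passage from (i) to (ii) is Roughgarden's argument [16].

For fixed rational $p$ and $\rho$ and rational values, the two-stage design is itself verifiable. Checking (5) amounts to comparing $e^\sigma$ with rationals of polynomial length, and $e^\sigma$ is known to have a finite irrationality exponent. In the limit $p\to1$, its curve is thus the exact frontier of verifiable designs, provided $\mathrm{NP}\ne\mathrm{coNP}$.

### 4.3 Unknown Failure Probability

We now require one design to serve every $p\in[0,1)$. For $n\ge2$, let $M=2\lceil\log_2n\rceil$ and consider the following multi-stage design. For each $t=0,\dots,M-1$, the agents reach an equilibrium $b^t$ of the rule $f(k)=\mathbb 1[k\le2^t]$. Each resource records its mean load $x_r=\frac1M\sum_t|b^t|_r$. In the final stage, resource $r$ uses the rule

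$$f_r(k)=\Big(1-\frac{k-1}{\max\{x_r,1\}}\Big)_+, \tag{8}$$

where $(z)_+=\max\{z,0\}$. Every stage is a congestion game and so has an equilibrium [14].

**Theorem 4** *Consider covering problems with $n\ge 2$ agents.*

(i) *As $n\to\infty$,*

$$\sup_{D\text{ local}}\ \inf_{p}\ \mathrm{PoA}^n_p(D)=(1+o(1))\,(4/n)^{1/3}.$$

*The rule $f(k)=\min\{1,c/k\}$ with $c=\lceil(n/4)^{1/3}\rceil$ guarantees $1/(c+3)$ for every concave basis.*

(ii) *Every equilibrium $a$ of the final stage (8) satisfies*

$$W_p(a)\ge\frac{\lfloor\log_2M\rfloor}{13M}\,\mathrm{OPT}_p\qquad\forall\,p\in[0,1).$$

(iii) *Let $m\ge2$ be an integer with $(2m)^m\le n$. There is a problem in which every distribution over allocations has $\mathbb E\,W_p(a)\le\frac{12}{m}\mathrm{OPT}_p$ for some $p$.*

The proof is in Appendix D. The largest admissible $m$ is asymptotic to $\ln n/\ln\ln n$, so (ii) and (iii) match at $\Theta(\log\log n/\log n)$. Even a randomized central planner with unlimited computation can improve on the multi-stage design by only a constant factor.

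## 5 Conclusion

For covering problems with failure-prone agents, local designs face a cube-root trade-off as $p\to1$, and player-specific utilities do not change its leading term. A second round of play gives constant guarantees in both settings and reaches the computational limit as $p\to1$. The exact frontiers at a fixed $p$ remain open, as does the time that best-response dynamics need in the game (5).

## Appendix A: Proof of Theorem 1 and Corollary 1

We first prove a bound for a fixed number of agents. Star-shaped instances like those below are common in this literature (e.g., [11]). The averaging step is the double counting behind the sampling lemma of [8].

**Lemma 1** *If a local design has $\mathrm{PoA}^n_0\ge1/(1+c)$, then for all $p$ and all $1\le k\le\ell\le n$,*

$$\mathrm{PoA}_p^n\le\frac{w_p(k)+c(\ell-k)/k}{w_p(\ell)}.$$

*Proof* We may assume $k<\ell$. We use a hub $r_0$ of value one and a private resource $r_i$ for each agent $i$. An agent is *flexible* if it chooses between $\{r_0\}$ and $\{r_i\}$, and *fixed* if its only action is $\{r_0\}$. Agents that are not mentioned can use only their private resource, which has value zero.

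For $i\notin S$, let $\Gamma_i(S)$ be the set of values of $r_i$ at which a flexible agent $i$ weakly prefers the hub when its other users are exactly $S$. By locality, this set depends on nothing else. Let $\gamma_i(S)=\sup(\Gamma_i(S)\cup\{0\})$. If $\gamma\in\Gamma_i(S)$, then fixing $S$ gives an equilibrium of nominal welfare one in a problem with $\mathrm{OPT}_0\ge\gamma$. Hence $\gamma_i(S)\le1+c$ is finite.

Take a set $T$ of $k+1$ agents. Make each $i\in T$ flexible, with a private value in $\Gamma_i(T\setminus\{i\})$ arbitrarily close to the supremum. If that set is empty, make $i$ fixed. All of $T$ on the hub is then an equilibrium, and its nominal welfare is one. Compare it with leaving an agent of smallest threshold on the hub and moving the other flexible agents to their private resources. This gives

$$1+\frac k{k+1}\sum_{i\in T}\gamma_i(T\setminus\{i\})\le1+c.$$

Averaging over $T$, the mean of $\gamma_i(S)$ over all pairs with $|S|=k$ and $i\notin S$ is at most $c/k$. Therefore there are disjoint sets $S$ and $Z$ with $|S|=k$, $|Z|=\ell-k$ and

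$$\sum_{i\in Z}\gamma_i(S)\le c(\ell-k)/k.$$

Now make the agents of $S$ fixed, and make each $i\in Z$ flexible with private value $\gamma_i(S)+\varepsilon$. It is an equilibrium for all of $Z$ to use their private resources. Its welfare $W_p$ is at most $w_p(k)+c(\ell-k)/k+n\varepsilon$, while placing $S\cup Z$ on the hub yields $w_p(\ell)$. Let $\varepsilon\to0$. □

*Proof of Theorem 1*

*Part 1 Upper Bound.* Statement (i) follows from Lemma 1 with $n=\ell$.

*Part 2 Nominal Guarantee.* Write $g=g_1$ and $w=w_p$. Since $1\le e^{1-u}\le1/u$ on $(0,1]$, we have $g(k)\ge1/k$ for $k\geq1$ and $g(k)\le1/(k-1)$ for $k\ge2$. The rule (4) is non-increasing, and $f(1)=1$ because $c\ge1/(e-1)$. We claim that

$$kf(k)-f(k+1)\le c':=(1+q)c\qquad\forall\,k\ge1. \tag{A1}$$

If $f(k+1)=cg(k+1)$, the left side is at most $c$ by (3). Otherwise $f(k+1)=p^k\ge pf(k)$, and the left side is at most $(k-1+q)f(k)$. For $k=1$ this equals $q\le1/2<c$. For $k\ge2$ it is at most $c(k-1+q)/(k-1)\le c'$.

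Take $\lambda=\beta=1/(1+c')$ and the basis $w_0$ in (2). The case $k=0$ holds because $f(1)=1$. For $k\ge1$, the cases $\ell\ge1$ follow from (A1), and the case $\ell=0$ follows from (A1) and $f\le1$. Thus $\mathrm{PoA}_0(f)\ge\alpha/(1+q)\ge p\alpha$.

*Part 3 Robust Guarantee.* Let $\eta=1-2B/c$, which we may assume is positive. We verify (2) with $\lambda=1$ and $\beta=p\eta B$. The case $k=0$ is immediate. Fix $k\ge1$, and set

$$t=f(k+1),\qquad L(\ell)=w(k)-kf(k)+\ell t.$$

Suppose first that $t\ge\eta Bp^k$. The number $I=w(k)-kp^{k-1}$ is non-negative, and concavity gives $w(\ell)\le I+\ell p^{k-1}$. Hence

$$L(\ell)\ge I+p\eta B\,\ell p^{k-1}\ge p\eta B\,w(\ell).$$

Suppose next that $t<\eta Bp^k$, and let $j=k+1$. Then $t=cg(j)\ge c/j$, so $c/j\le p^k$ and $1/j<B/c$. The increment of $L(\ell)-\eta Bw(\ell)$ from $\ell$ to $\ell+1$ is $t-\eta Bp^\ell$, which is negative for $\ell\le k$. It therefore suffices to show that this function is non-negative for $\ell\ge j$.

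For such $\ell$, let $A=w(j)+c(\ell-j)/j$. Then $A\ge Bw(\ell)$ and $A\ge jp^k$. By (3), $kf(k)\le c+t$, so

$$L(\ell)\ge w(k)-c+(\ell-1)\frac cj=A-p^k-\frac cj\ge\Big(1-\frac2j\Big)A\ge\eta B\,w(\ell).$$

*Part 4 Error Term.* In the definition of $B$, take $k=\lceil q^{-1/2}\rceil$ and $\ell=\lceil1/q\rceil$. This gives $B\le(2+c)\sqrt q/(1-1/e)$. Since $c\ge1/(e-1)$, we get $2B/c\le14.1\sqrt q$. As $q\le1/2$,

$$p(1-2B/c)\ge1-q-14.1\sqrt q\ge1-15\sqrt q.\qquad\square$$

*Proof of Corollary 1* Let $x$ attain the minimum that defines $K$, and let $\ell=\lceil x/q\rceil$. Consider a local design with $\mathrm{PoA}_0=\alpha=1/(1+c)>0$. If $c\ge\ell$, then $\alpha\le q/x\le Kq$. Otherwise, take $k=\lfloor\sqrt{c\ell}\rfloor+1\le\ell$ in Theorem 1(i) to obtain

$$\sqrt\alpha\;\mathrm{PoA}_p\le\sqrt\alpha\,\frac{(2\sqrt{c\ell}+1)\,q}{1-e^{-x}}\le\frac{(2\sqrt\ell+1)\,q}{1-e^{-x}}=(1+o(1))\sqrt{Kq}.$$

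This proves the first claim and the upper bound in the second.

For the lower bound, let $c=(Kq)^{-1/3}$ and fix $\delta\in(0,1)$. Consider any $k\le\ell$. If $w_p(k)\ge\delta w_p(\ell)$, the quotient that defines $B_p(c)$ is at least $\delta$.

Otherwise, $k<\delta\ell$ by concavity. Also $1-p^k<\delta$, so $w_p(k)\ge(1-\delta)k$. The numerator is then at least

$$(1-\delta)(k+c\ell/k)\ge2(1-\delta)\sqrt{c\ell}.$$

With $\tau=-\ln p\sim q$, the denominator is $(1-e^{-\tau\ell})/q\le2\sqrt{\tau\ell/K}/q$. Thus

$$B_p(c)\ge\min\big\{\delta,\ (1-\delta)\,q\sqrt{cK/\tau}\big\}.$$

Since $\delta$ is arbitrary, $B_p(c)\ge(1-o(1))(Kq)^{1/3}$. Theorem 1(ii) completes the proof. □

## Appendix B: Proof of Theorem 2

For $X$ binomial with parameters $y$ and $\rho$, let $H(s)=\mathbb P[X>s]/\mathbb P[X=s]$ for $0\le s\le y$. The identity $\rho(y-s)\mathbb P[X=s]=\sigma(s+1)\mathbb P[X=s+1]$ gives

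$$\sigma s\,\psi_y(s)=1+H(s)\quad(s\ge1),\qquad\rho(y-s)\,\psi_y(s+1)=H(s). \tag{B1}$$

Both sides of the second equation are read as zero when $s=y$. Thus $\psi_y$ solves a Stein equation for the binomial distribution, of the kind used in [3].

**Lemma 2** *For all $0\le s\le y$, $H(s)\ge(\rho y-s)_+$.*

*Proof* We use downward induction on $s$. Let $\delta=\rho y-s$. The claim is trivial if $\delta\le0$, which includes $s=y$. If $\delta>0$, then

$$H(s)=\frac{\rho(y-s)}{\sigma(s+1)}\big(1+H(s+1)\big)=\frac{\sigma s+\delta}{\sigma s+\sigma}\big(1+H(s+1)\big).$$

The fraction is at least $\min\{1,\delta\}$. By induction, the second factor is at least $\max\{1,\delta\}$. The product is at least $\delta$. □

*Proof of Theorem 2* Write $g=g_\sigma$. As in [14], the function

$$\sum_{r\text{ open}}v_r\sum_{j=1}^{|a|_r}g(j)+\sum_{r\text{ reserved}}v_r\sum_{j=1}^{s_r}\psi_{y_r}(j)$$

is an exact potential, so an equilibrium exists.

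Let $a$ be an equilibrium and let $a^*$ maximize $W_0$. For a resource $r$, write $k=|a|_r$, $y=y_r$, $s=s_r$ and $z=w_0(|a^*|_r)$. Define three quantities as follows, reading $0\cdot g(0)$ and $0\cdot\psi_y(0)$ as zero.

| | $u_r$ | $d_r$ | $o_r$ |
|---|---|---|---|
| $r$ open | $kg(k)$ | $yg(k+1)$ | $zg(k+1)$ |
| $r$ reserved | $s\psi_y(s)$ | $s\psi_y(s)+(y-s)\psi_y(s+1)$ | $0$ |

Since $g$ is decreasing and all terms of (5) are non-negative,

$$\sum_iU_i(a)=\sum_rv_ru_r,\quad\sum_iU_i(b_i,a_{-i})\ge\sum_rv_rd_r,\quad\sum_iU_i(a_i^*,a_{-i})\ge\sum_rv_ro_r.$$

The equilibrium conditions therefore imply

$$\sum_rv_r(d_r-u_r)\le0,\qquad\sum_rv_r(o_r-u_r)\le0. \tag{B2}$$

*Part 1 Nominal Guarantee.* We show that every resource satisfies

$$\rho d_r+\sigma o_r-u_r\ge(e^\sigma-1)z-e^\sigma w_0(k). \tag{B3}$$

- If $r$ is open and $k=0$, the left side is at least $\sigma zg(1)=(e^\sigma-1)z$.
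- If $r$ is open and $k\ge1$, then by (3) the left side is at least
$$-1-(1-z)\sigma g(k+1)\ge-1-(1-z)(e^\sigma-1),$$
which equals the right side.
- If $r$ is reserved and $s\ge1$, then by (B1) the left side is $-1$. Since $k\ge s\geq 1$, the right side is at most $-1$.
- If $r$ is reserved and $s=0$, the left side is
$$H(0)=(1-\rho)^{-y}-1\ge e^{\rho y}-1\ge e^\sigma-1.$$

Multiply (B3) by $v_r$ and sum. By (B2) and $\rho+\sigma=1$, we obtain $0\ge(e^\sigma-1)\mathrm{OPT}_0-e^\sigma W_0(a)$, which is (6).

*Part 2 Baseline Guarantee.* Let $w$ be a concave basis. We show that every resource satisfies

$$\rho(d_r-u_r)\ge\rho\,w(y)-w(k). \tag{B4}$$

- If $r$ is open and $k=0$, the left side is $\rho yg(1)\ge\rho y\ge\rho w(y)$.
- If $r$ is open, $k\ge1$ and $y=0$, then (3) gives $\rho kg(k)\le(1-\sigma)e^\sigma\le1\le w(k)$.
- If $r$ is open, $k\ge1$ and $y\ge1$, then (3) gives $d_r-u_r\ge-1$. The right side is at most $\rho y-1<\sigma-1=-\rho$.
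- If $r$ is reserved, the left side equals $H(s)$ by (B1). The function $w$ is concave, non-decreasing and 1-Lipschitz, so Lemma 2 gives
$$\rho w(y)\le w(\rho y)\le w(s)+(\rho y-s)_+\le w(k)+H(s).$$

Summing (B4) with weights $v_r$ and using (B2) proves (7).

*Part 3 First Stage.* Let $f(k)=p^{k-1}$. Since $w_p(k)\ge kf(k)$, concavity gives

$$(1+q)w_p(k)+\ell f(k+1)-kf(k)\ge w_p(k)+(\ell-k)p^k\ge w_p(\ell).$$

This is (2) with $\lambda=\beta=1/(1+q)$. Hence $W_p(b)\ge\mathrm{OPT}_p/(2-p)$, and (7) gives the last claim. □

## Appendix C: Proof of Theorem 3

We use the following extension of Feige's theorem [5].

**Lemma 3** (Ezra, Feldman and Schlesinger [4, Proposition 3.2]) *Fix $0<\varepsilon<1/e$. An instance consists of an integer $\nu$, a universe of equally weighted elements with total weight $\nu$, and a family of subsets of weight one each. It is NP-hard to distinguish between the following cases.*

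- *Yes: some $\nu$ sets cover the universe.*
- *No: for every $\beta\le1$, any $\beta\nu$ sets cover weight at most $(1-e^{-\beta}+\varepsilon)\nu$.*

*Proof of Theorem 3* By decreasing $\alpha$ slightly, we may assume that it is rational. Choose an integer $V\ge3$ so that $\varepsilon=1/V$ satisfies $1-e^{\rho-1}+4\varepsilon<\alpha$. Let $h=V^2$, and choose $p_0<1$ so that $w_p(h)\ge(1-\varepsilon)h$ for all $p\ge p_0$.

Given an instance of Lemma 3, take $h$ disjoint copies of its universe as resources, and add $\nu$ hubs of value $V$. There are $n=h\nu$ agents, indexed by pairs $(i,j)$ with $i\le\nu$ and $j\le h$. Agent $(i,j)$ may select hub $i$ or any one set in copy $j$.

Let $a$ be good, and let $\theta$ be the fraction of agents that it places on hubs. Placing all agents on hubs shows that $\mathrm{OPT}_p\ge(1-\varepsilon)Vn$. Since $w_p(k)\le k$, we have $W_p(a)\le(\theta V+1)n$. Therefore $\theta\ge\rho-2\varepsilon$.

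In the Yes case, $\mathrm{OPT}_0\ge n$, so $W_0(a)\ge\alpha n$.

In the No case, let $\beta_j\nu$ agents select sets in copy $j$. The mean of the $\beta_j$ is $1-\theta$, and the hubs have total value $\varepsilon n$. By Jensen's inequality,

$$\frac{W_0(a)}n\le2\varepsilon+\frac1h\sum_j(1-e^{-\beta_j})\le2\varepsilon+1-e^{\theta-1}\le1-e^{\rho-1}+4\varepsilon<\alpha.$$

Any good allocation thus decides the instance, which proves (i).

Suppose that a verifiable design has only good equilibria. Then an equilibrium with $W_0(a)<\alpha n$ exists in the No case and does not exist in the Yes case. Together with its certificate, such an equilibrium is a polynomially checkable proof of No. Hence $\mathrm{NP}=\mathrm{coNP}$. □

## Appendix D: Proof of Theorem 4

*Part 1 Upper Bound for Local Designs.* Suppose that a local design guarantees $\beta=1/(1+c)$ for every $p$. If $c\ge n$, then $\beta<1/n$. Otherwise, apply Lemma 1 with $\ell=n$ and $k=\lfloor\sqrt{cn}\rfloor+1$, and let $p\to1$. This gives

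$$\beta\le2\sqrt{c/n}+1/n\le2/\sqrt{\beta n}+1/n.$$

Hence $\beta\le(1+o(1))(4/n)^{1/3}$.

*Part 2 Lower Bound for Local Designs.* Let $c=\lceil(n/4)^{1/3}\rceil$ and $f(k)=\min\{1,c/k\}$. Let $w$ be a concave basis and put $s=w(c)\ge1$. By (2), it suffices to show that

$$(c+3)w(k)+s\big[\ell f(k+1)-kf(k)\big]\ge w(\ell)\qquad\forall\,k,\ell\le n. \tag{D1}$$

If $k<c$, this follows from $s\ell\ge w(\ell)$ and $sk\le cw(k)$.

Let $k\ge c$ and $j=k+1$. Concavity gives $w(k)\ge\frac c{c+1}w(j)$, so $(c+3)w(k)\ge(c+1)w(j)$. The left side of (D1) is therefore at least

$$(c+1)w(j)+sc\,(\ell-j)/j.$$

For $\ell\le j$, this is at least $w(j)\ge w(\ell)$, because $s\le w(j)$.

For $\ell>j$, we have $w(\ell)\le w(j)\ell/j$. With $\xi=w(j)/s$, it then suffices to show that $(\xi-c)(\ell-j)/j\le c\xi$. This is clear if $\xi\le c$. Otherwise, we use $j\ge c\xi$, which follows from concavity, and $n\le4c^3$:

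$$(\xi-c)\frac{\ell-j}j\le\frac{4c^2(\xi-c)}{\xi}\le c\xi.$$

The last step is equivalent to $(\xi-2c)^2\ge0$. This proves (i).

*Part 3 The Multi-Stage Design.* Fix a resource and write $x=x_r$, $k=|a|_r$ and $\Delta=xf_r(k+1)-kf_r(k)$. We claim that

$$\Delta\ge\max\{x-2k,\,-1\}. \tag{D2}$$

- If $k=0$, then $\Delta=x$.
- If $1\le k<x$, then $\Delta=((x-k)^2-k)/x$. This is at least $-1$, and it exceeds $x-2k$ by $(k^2-k)/x\geq0$.
- If $k\ge\hat x:=\max\{x,1\}$, then $f_r(k+1)=0$. Also $kf_r(k)\le1$, because $k(\hat x-k+1)-\hat x=(k-1)(\hat x-k)\le0$. Thus $\Delta\ge-1\ge x-2k$.

Next, every concave basis satisfies $w(x)-2w(k)\le\Delta$. For $k=0$ this is $w(x)\le x$. For $k\ge1$, let $\mu=w(k+1)-w(k)\in[0,1]$. Then $w(x)\le w(k)+\mu(x-k)$ and $w(k)\ge1+\mu(k-1)$, so by (D2),

$$w(x)-2w(k)\le\mu(x-2k)-(1-\mu)\le\Delta.$$

Averaging (1) over $a'=b^0,\dots,b^{M-1}$ shows that the $v_r$-weighted sum of the $\Delta$ is at most zero. Therefore

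$$W_w(a)\ge\tfrac12\sum_rv_rw(x_r). \tag{D3}$$

Now fix $p$, and choose $L=2^j$ with $L\le\min\{n,1/q\}<2L$. For $0\le x\le n$,

$$(1-1/e)\min\{x,L\}\le w_p(x)\le2\min\{x,L\}. \tag{D4}$$

For integers, this follows from $(1-e^{-qk})/q\le w_p(k)\le\min\{k,1/q\}$. It extends to real $x$ by interpolation.

The rule $\mathbb 1[k\le2^t]$ satisfies (2) for the basis $\min\{k,2^t\}$ with $\lambda=\beta=1/2$, which is the usual guarantee for marginal contributions [18]. For $t\ge j$, the upper bound in (D4) then gives

$$\sum_rv_r\min\{|b^t|_r,2^t\}\ge\tfrac14\mathrm{OPT}_p. \tag{D5}$$

Let $h=\lfloor\log_2M\rfloor$. Both $j$ and $h$ are at most $M/2$, so the stages $t=j,\dots,j+h-1$ exist. Their thresholds $2^t$ sum to less than $2^hL\le ML$. Hence

$$\min\{x_r,L\}\ge\frac1M\sum_{t=j}^{j+h-1}\min\{|b^t|_r,2^t\}. \tag{D6}$$

Combining (D3)–(D6) gives

$$W_p(a)\ge\frac{(1-1/e)\,h}{8M}\mathrm{OPT}_p\ge\frac h{13M}\mathrm{OPT}_p,$$

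which proves (ii).

*Part 4 Upper Bound for All Allocations.* For $t=1,\dots,m$, create a level of $(2m)^t$ resources, each of value $2^{-t}$. Level $t$ has total value $m^t$. Every agent may select any single resource.

Fix $j\in\{1,\dots,m\}$ and let $q=(2m)^j/n\le1$. Spreading the agents evenly over level $j$ puts at least $\lfloor1/q\rfloor\ge1/(2q)$ of them on each resource. Thus

$$q\,\mathrm{OPT}_p\ge(1-e^{-1/2})m^j>m^j/3.$$

Let $a$ place a fraction $\theta_t$ of the agents on level $t$. The levels below $j$ contribute at most $2m^{j-1}$ to the expected covered value $qW_p(a)$. A level $t\ge j$ contributes at most $qn\theta_t2^{-t}=m^j\theta_t2^{j-t}$. Therefore

$$\frac{W_p(a)}{\mathrm{OPT}_p}\le3\Big(\frac2m+\sum_{t\ge j}\theta_t2^{j-t}\Big).$$

Since $\sum_t\theta_t=1$, the average of the right side over $j$ is at most $12/m$. This remains true after taking expectations over $a$, so some $j$ gives (iii). □

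## References

1. Barman S, Fawzi O, Fermé P (2021) Tight approximation guarantees for concave coverage problems. In: STACS. arXiv:2010.00970
2. Chandan R, Paccagnan D, Marden JR (2019) When smoothness is not enough: toward exact quantification and optimization of the price of anarchy. In: IEEE CDC, pp 4041–4046
3. Ehm W (1991) Binomial approximation to the Poisson binomial distribution. Stat Probab Lett 11(1):7–16
4. Ezra T, Feldman M, Schlesinger M (2024) On the (in)approximability of combinatorial contracts. In: ITCS. arXiv:2311.18425
5. Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45(4):634–652
6. Ferguson BL, Marden JR (2022) Robust utility design in distributed resource allocation problems with defective agents. Dyn Games Appl. https://doi.org/10.1007/s13235-022-00470-y
7. Gairing M (2009) Covering games: approximation through non-cooperation. In: WINE, pp 184–195
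8. Gärtner B, Welzl E (2001) A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput Geom 25:569–590
9. Goel A, Meyerson A (2006) Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica 44(4):301–323
10. Grimsman D, Seaton JH, Marden JR, Brown PN (2020) The cost of denied observation in multiagent submodular optimization. In: IEEE CDC, pp 1666–1671
11. Hill C, Collins B, Brown PN (2026) Randomization to balance performance under nominal and compromised communication. arXiv:2610.31957
12. Konda R, Chandan R, Grimsman D, Marden JR (2021) Balancing asymptotic and transient efficiency guarantees in set covering games. arXiv:2106.04031
13. Paccagnan D, Gairing M (2021) In congestion games, taxes achieve optimal approximation. arXiv:2105.07480
14. Rosenthal RW (1973) A class of games possessing pure-strategy Nash equilibria. Int J Game Theory 2:65–67
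15. Roughgarden T (2012) Intrinsic robustness of the price of anarchy. Commun ACM 55(7):116–123
16. Roughgarden T (2014) Barriers to near-optimal equilibria. In: IEEE FOCS, pp 71–80
17. Singh V, Brown PN (2026) Deriving the pure price of anarchy for networked resource allocation games. arXiv:2609.12077
18. Vetta A (2002) Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In: IEEE FOCS, pp 416–425
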